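# A burn-in phase removes the logarithm from the regret of finite-window predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many sequence predictors see only the last $M$ outcomes. Their minimax regret per round on arbitrary sequences is known for linear losses. For curved losses, existing methods give $O(\log M/M)$, while existing lower bounds give $\Omega(1/M)$. We close this gap by running a learner on overlapping segments and discounting a burn-in phase in each. The optimal rate is $1/M$ for strongly convex losses and for the logarithmic loss. A turnpike argument and a matching adversary also yield exact constants: $\pi^2/(4M)$ for the square loss, and $\pi^2d/(8M)$ against Markov sources with $d$ parameters and transition probabilities bounded away from zero. In contrast, the logarithm is unavoidable if some outcome is uninformative, as happens in online regression.

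## 1 Introduction

Autoregressive filters, $n$-gram models and transformers with a fixed context length all predict from a finite window. In repeated games, this restriction is called bounded recall (Zapechelnyuk, 2008). Finite windows can approximate finite-state machines (Merhav & Feder, 1993) and hidden Markov models (Sharan et al., 2018). A separate line of work limits the number of internal states instead of the window length (Meron & Feder, 2004; Dar & Feder, 2014).

Schneider & Vodrahalli (2024) showed that the optimal regret per round with a window of length $M$ is $\Theta(1/\sqrt M)$ for linear losses. Their method restarts an online learner at every time step and averages the running copies. For the square loss, the logarithmic loss and strongly convex losses, cumulative regret is logarithmic (Krichevsky & Trofimov, 1981; Weinberger et al., 1994; Hazan et al., 2007), so this method gives $O(\log M/M)$. The available lower bounds come from independent data and have order $1/M$ (Braess & Sauer, 2004). We know of no work that closes this gap.

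The logarithm is the cost of the transient after each restart. Schiller et al. (2026) study a similar transient in recurrent networks trained on overlapping, zero-initialized segments. They leave a burn-in phase out of the loss and analyze the remainder by a turnpike argument: *stabilizability* bounds the cost of a wrong initial state, and *coercivity* converts a cost gap into a distance. We apply this idea to the online learner itself. Unlike their networks, the learner does not forget exponentially fast, and its burn-in phase will take up a constant fraction of the window.

We address two questions.

1. *What is the smallest regret attainable with a window of length $M$?*
2. *When does a burn-in phase help to attain it?*

Several ingredients are borrowed. The weighted gradient bound in Theorem 1 is due to Lacoste-Julien et al. (2012); see also the suffix averaging of Rakhlin et al. (2012). Our bound for the logarithmic loss is a weighted form of the last-step analysis of Takimoto & Warmuth (2000a). The extremal polynomial behind Theorem 2 was found by Lachance et al. (1979), and we construct it by the rotation cascade used in pulse design (Pauly et al., 1991). We prove these ingredients in the form needed. Our findings are:

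- *Rates:* Burn-in removes the logarithm for strongly convex and logarithmic losses. No method removes it for general exp-concave losses.
- *Constants:* For the square loss and for Markov comparators, we determine the exact leading term over all predictors, including nonlinear and time-varying ones.

## 2 Finite-window predictors

In round $t$, the predictor chooses $u_t$ from a convex set $\mathcal U$, observes $x_t\in\mathcal X$, and pays $\ell(u_t,x_t)$. The loss is convex in $u_t$. A predictor has *window length* $M$ if
$$u_t=\varphi_t(x_{t-M},\dots,x_{t-1}),\qquad t=1,\dots,T,$$
where $x_{1-M},\dots,x_0$ is an arbitrary initial context. A comparator $\theta\in\Theta$ pays $\ell_t(\theta)$. Unless stated otherwise, $\Theta=\mathcal U$ and $\ell_t(\theta)=\ell(\theta,x_t)$. Logarithms are natural, and $|\cdot|$ is the Euclidean norm. We consider four settings.

- **(SC)** $\mathcal U\subset\mathbb R^p$ is closed and convex. Each $\ell(\cdot,x)$ is $\mu$-strongly convex and has a subgradient of norm at most $G$ at every point of $\mathcal U$.
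- **(SQ)** $\mathcal U=\mathcal X$ is the unit ball of $\mathbb R^p$, and $\ell(u,x)=|u-x|^2$.
- **(LOG)** $\mathcal X$ has $k\ge2$ symbols, $\mathcal U$ is the probability simplex, and $\ell(u,x)=-\log u(x)$.
- **(MAR)** As in (LOG), but $\Theta$ consists of the Markov sources of order $L\ge0$ whose transition probabilities are all at least $\gamma\in(0,1/k)$. Here $\ell_t(\theta)=-\log P_\theta(x_t\mid x_{t-L},\dots,x_{t-1})$ and $M\ge L$. The number of parameters is $d=k^L(k-1)$.

## 3 Prediction using overlapping segments

### 3.1 Segmentation

Fix $N\le M+1$. Segment $s$ consists of $x_{s+1},\dots,x_{s+N}$, so consecutive segments have maximal overlap. On each segment we run a fresh copy of an online learner. Its $j$-th prediction $u_{j|s}$ depends only on $x_{s+1},\dots,x_{s+j-1}$.

### 3.2 Segment-wise regret with burn-in phase

For weights $w_j\ge0$ with $\sum_jw_j=1$, define
$$r_s(\theta)=\sum_{j=1}^Nw_j\big(\ell(u_{j|s},x_{s+j})-\ell_{s+j}(\theta)\big).$$
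A *burn-in phase of length $m$* sets $w_j=0$ for $j\le m$ and $w_j=1/(N-m)$ otherwise. A *gradual burn-in* sets $w_j\propto j$. In both cases we predict
$$u_t=\sum_{j=1}^Nw_j\,u_{j|t-j},\tag{1}$$
which has window length $M$. Taking $m=0$ recovers the averaging of Schneider & Vodrahalli (2024).

### 3.3 Prediction performance

The minimax regret per round is
$$R_M=\inf_{(\varphi_t)}\ \limsup_{T\to\infty}\ \sup_{x_{1-M},\dots,x_T}\ \sup_{\theta\in\Theta}\ \frac1T\sum_{t=1}^T\big(\ell(u_t,x_t)-\ell_t(\theta)\big),$$
where comparators with infinite loss are omitted. All our upper bounds use deterministic, time-invariant maps $\varphi_t=\varphi$. By convexity, the lower bounds also hold for the expected regret of randomized predictors.

## 4 Regret guarantees for finite windows

### 4.1 An optimization perspective

Consider a linear predictor with error $x_t-u_t=\sum_{j=0}^na_jx_{t-j}$, and let $a(z)=\sum_ja_jz^j$. Causality requires $a_0=1$. Predicting constant sequences exactly requires $a(1)=0$. An adversary then picks the frequency that $a$ amplifies most. This leads to
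$$\min_{\substack{\deg a\le n\\ a_0=1,\ a(1)=0}}\ \max_{|z|=1}|a(z)|=\sigma_n:=\Big(\cos\frac{\pi}{2n+2}\Big)^{-(n+1)},$$
a problem of Halász solved by Lachance et al. (1979). Note that
$$\log\sigma_n=\frac{\pi^2}{8(n+1)}+O(n^{-3}).\tag{2}$$
We show that this value also governs nonlinear predictors, finite alphabets and the logarithmic loss.

### 4.2 Main results

All proofs are in Appendix A. The first result holds for every window length.

**Theorem 1.** *Let $M\ge1$ and $N=M+1$. The following bounds hold, and the predictor (1) with gradual burn-in attains the upper bounds.*

1. *In (SC), $\ R_M\le\dfrac{2G^2}{\mu(M+2)}$.*
2. *In (LOG), with $\Lambda=\log\big(1+\frac{k-1}{N}\big)$,*
$$\Lambda\le R_M\le\Big(2+\frac{\log N}{N}\Big)\Lambda .$$

The second statement determines $R_M$ within a factor of $2.4$ for all alphabet sizes and window lengths. The next result gives exact constants.

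**Theorem 2.** *As $M\to\infty$, the following hold.*

1. *In (SQ), $MR_M\to\pi^2/4$. The lower bound already holds for scalar outcomes $\pm1$ and comparators in any fixed interval $[-\eta,\eta]$, $0<\eta\le1$.*
2. *In (MAR), $MR_M\to\pi^2d/8$.*

For independent data, the corresponding constants are $1$ for the square loss and $(k-1)/2$ for memoryless sources. In these cases, passing to arbitrary sequences costs exactly the factor $\pi^2/4$.

**Remark 1.** Theorem 2 shows that neither upper bound in Theorem 1 can be improved asymptotically by more than $16/\pi^2<1.63$. For (LOG), restrict the comparators to (MAR) with $L=0$. For (SC), take $\ell(u,x)=\frac\mu2(u-bx)^2$ with $x=\pm1$, $|u|\le\eta b$ and $b=G/(\mu(1+\eta))$. This gives $\liminf MR_M\ge\pi^2G^2/(8\mu(1+\eta)^2)$ for arbitrarily small $\eta$.

The last result identifies an obstruction. Let $\mathrm{Reg}_N$ be the minimax cumulative regret over $N$ rounds with unrestricted memory.

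**Theorem 3.** *Let $\ell$ be bounded and convex in $u$, and let $\Theta=\mathcal U$. Suppose that $\ell(\cdot,x^\circ)$ is constant for some outcome $x^\circ$. Then*
$$\frac{\mathrm{Reg}_{M+1}}{2M+1}\le R_M\le\frac{\mathrm{Reg}_{M+1}}{M+1}.$$

## 5 Examples

**No burn-in.** In (SQ) with $N=M+1$, let each copy start at $0$ and predict its running mean, and take $m=0$. On $x_t=(-1)^t$, the rule (1) predicts
$$u_t=-\frac{x_t}{N}\sum_{i\le M,\ i\text{ odd}}\frac1i .$$
Its regret per round against $\theta=0$ is at least $(\log N)/N$. So uniform averaging does incur the logarithm.

**Tuning the burn-in.** In (MAR), Section A.4 spends a fraction $n/(n+1)$ of the window on burn-in. The resulting bound on the leading constant is arbitrarily close to $d(n+1)\log\sigma_n$:

| Burn-in fraction | $1/2$ | $2/3$ | $3/4$ | $\to1$ |
|---|---|---|---|---|
| Regret bound in units of $d/M$ | $1.386$ | $1.295$ | $1.267$ | $\pi^2/8\approx1.234$ |

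**Regression.** Let $\ell(u,(z,y))=(zu-y)^2$ with $u,y\in[-1,1]$. If $z=1$ always, then $R_M\sim\pi^2/(4M)$. If $z=0$ is also allowed, the losses remain exp-concave and $\mathrm{Reg}_N=\Theta(\log N)$ (Takimoto & Warmuth, 2000b; Hazan et al., 2007). Theorem 3 then gives $R_M=\Theta(\log M/M)$. A related effect is known for unrestricted Markov chains on at least three symbols, even with stochastic data (Han et al., 2021). This is why (MAR) requires $\gamma>0$.

## 6 Conclusions

A burn-in phase gives finite-window predictors the optimal regret rate $1/M$ for strongly convex and logarithmic losses, while an uninformative outcome forces the logarithm back. We obtained the exact leading constant in (SQ) and (MAR). For the worst case of (SC), and for (LOG) with the boundary of the simplex included, the constant is determined only within a factor of $16/\pi^2$.

## A Theoretical analysis

The analysis proceeds as follows.

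1. Section A.1 reduces upper bounds to periodic sequences, and Section A.2 proves Theorem 1.
2. Section A.3 constructs an extremal filter and a Gaussian process dual to it.
3. Section A.4 combines the filter with stabilizability and coercivity to bound the regret in (MAR).
4. Section A.5 turns the Gaussian process into symbols and proves the lower bounds of Theorem 2.
5. Section A.6 proves Theorem 3.

### A.1 Periodic sequences

We write $\langle\cdot\rangle$ for the mean of a periodic sequence over one period.

**Lemma 1.** *Consider one of the four settings, or any bounded loss. Suppose that a time-invariant predictor satisfies $\langle\ell(u_t,x_t)-\ell_t(\theta)\rangle\le R$ for all periodic sequences and all $\theta$ with finite loss. Then $R_M\le R$. For the predictor (1), it suffices that $\langle r_s(\theta)\rangle\le R$.*

*Proof.* Repeat $x_{1-M},\dots,x_T$ periodically. Rounds $1,\dots,T$ are unchanged, so their total regret is at most
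$$(T+M)R+\sum_{t=1-M}^0\big(\ell_t(\theta)-\ell(u_t,x_t)\big).$$
Except in (LOG), each summand is bounded above by a constant. In (SC), $G^2/(2\mu)$ is such a constant. In (LOG), first replace $\theta$ by $(1-1/T)\theta+1/(kT)$. For $T\ge2$ this adds at most $2$ to the comparator's total loss, and each summand is then at most $\log(kT)$. Divide by $T$ and let $T\to\infty$.

The last claim follows by applying Jensen's inequality to (1) and shifting indices. ∎

### A.2 Regret with gradual burn-in

*Proof of Theorem 1.* Take $w_j=2j/(N(N+1))$. Fix a segment, and write $y_j$ for its outcomes and $v_j$ for the predictions made on it.

*Upper bound in (SC).* Start at a fixed $v_1\in\mathcal U$. Let $v_{j+1}$ be the projection of $v_j-\frac{2}{\mu(j+1)}g_j$ onto $\mathcal U$, where $g_j$ is a subgradient at $v_j$ with $|g_j|\le G$. Strong convexity and nonexpansiveness of the projection give
$$\ell(v_j,y_j)-\ell(\theta,y_j)\le\frac{\mu(j-1)}4|v_j-\theta|^2-\frac{\mu(j+1)}4|v_{j+1}-\theta|^2+\frac{G^2}{\mu(j+1)}.$$
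After multiplication by $j$, the distance terms telescope, and the sum is at most $NG^2/\mu$. Hence $r_s(\theta)\le2G^2/(\mu(N+1))$, and Lemma 1 applies.

*Upper bound in (LOG).* Let $c_j(x)=\sum_{i<j}i\,\mathbf 1\{y_i=x\}$, and predict
$$v_j(x)=\frac{c_j(x)/j+1/2}{(j-1+k)/2}.$$
Define
$$\Phi(c)=\min_\theta\sum_xc(x)\log\frac1{\theta(x)}=\sum_xc(x)\log\frac{\sum_yc(y)}{c(x)}.$$
Put $z_j=c_j(y_j)/j$. Since $\Phi$ is homogeneous of degree one,
$$\frac{\Phi(c_{j+1})-\Phi(c_j)}j=\int_{(j-1)/2}^{(j+1)/2}\log z\,dz-\int_{z_j}^{z_j+1}\log z\,dz .$$
By concavity, the second integral is at most $\log(z_j+1/2)$. The first equals
$$\log\frac j2+\frac12\int_0^1\log\Big(1-\frac{z^2}{j^2}\Big)dz\ \ge\ \log\frac j2-\frac{1-\log2}{j^2},$$
where we used $\log(1-z^2/j^2)\ge j^{-2}\log(1-z^2)$. Therefore
$$j\,\ell(v_j,y_j)\le\Phi(c_{j+1})-\Phi(c_j)+j\log\Big(1+\frac{k-1}j\Big)+\frac{1-\log 2}{j}.$$
The quantity $j\log(1+(k-1)/j)$ increases in $j$, so it lies between $\log2$ and $N\Lambda$. In particular, $1-\log2\le N\Lambda/2$. We also have $\Phi(c_1)=0$ and $\Phi(c_{N+1})\le\sum_jj\,\ell(\theta,y_j)$. Summing over $j$ gives
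$$r_s(\theta)\le\frac{2N+1+\log N}{N+1}\,\Lambda\le\Big(2+\frac{\log N}N\Big)\Lambda ,$$
and Lemma 1 applies.

*Lower bound in (LOG).* Draw a distribution uniformly from the simplex, sample $N$ independent symbols from it, and repeat them periodically. Let $\nu(x)$ be the number of occurrences of $x$ in one period.

At time $t$, the window contains exactly the other $M$ positions of the period. The conditional law of $x_t$ is thus Laplace's rule, which assigns probability $\nu(x_t)/(M+k)$ to the realized symbol. Every predictor therefore has expected loss at least $\mathbb E\log\frac{M+k}{\nu(x_t)}$. The comparator $\theta=\nu/N$ pays $\log\frac N{\nu(x_t)}$. The difference is $\Lambda$ in every round. ∎

### A.3 The extremal filter and its dual process

Fix $n\ge1$ and let $\alpha=\pi/(2n+2)$.

**Lemma 2.** *There is a real polynomial $a$ of degree at most $n$, with $a_0=1$ and $a(1)=0$, such that*
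$$\Big\langle\Big\|\sum_{j=0}^na_je_{s-jB}\Big\|^2\Big\rangle\le\sigma_n^2\,\big\langle\|e_s\|^2\big\rangle\tag{3}$$
*for every integer $B\ge1$ and every periodic sequence $(e_s)$ in an inner product space.*

*Proof.* Let $O$ be the planar rotation by $\alpha$, and let $D(z)=\operatorname{diag}(1,z)$. The upper left entry $f(z)$ of $O(D(z)O)^n$ is a real polynomial of degree at most $n$. It satisfies $f(0)=\cos^{n+1}\alpha$ and $f(1)=\cos(\pi/2)=0$. For $|z|=1$ the matrix is unitary, so $|f(z)|\le1$. Set $a=\sigma_nf$ and apply Parseval's identity. ∎

This proves the upper bound in (SQ). Take $n=M$ and predict the projection of $-\sum_{j\ge1}a_jx_{t-j}$ onto the unit ball. For a periodic sequence, put $e_t=x_t-\langle x_t\rangle$ and $V=\langle|e_t|^2\rangle\le1$. Since $a(1)=0$, the unprojected error is $\sum_ja_je_{t-j}$. By (3), the mean loss is at most $\sigma_M^2V$, while every comparator pays at least $V$. Lemma 1 and (2) give
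$$R_M\le\sigma_M^2-1=\frac{\pi^2}{4M}+O(M^{-2}).$$

**Lemma 3.** *There is a centered stationary Gaussian sequence $(\zeta_i)_{i\in\mathbb Z}$ of unit variance with the following property. Let $\xi\sim\mathcal N(0,\tau)$ be independent of it, let $Y_i=\xi+\zeta_i$, and let $V_\tau=\operatorname{Var}(Y_i\mid Y_{i-n},\dots,Y_{i-1})$. Then $V_\tau>0$ for $\tau>0$, and $\liminf_{\tau\to\infty}V_\tau\ge\sigma_n^2$.*

*Proof.* Consider the strictly decreasing nodes
$$y_0=1,\qquad y_j=\frac{\cos(2j\alpha)}{\cos\alpha}\quad(1\le j\le n),\qquad y_{n+1}=-1,$$
and set $b_j=\prod_{i\ne j}|y_j-y_i|^{-1}$. By Lagrange interpolation, a polynomial $g$ of degree $n+1$ has leading coefficient $\sum_{j=0}^{n+1}(-1)^jb_jg(y_j)$.

Let $\mathsf T_j$ denote the Chebyshev polynomials. The polynomial $\mathsf T_{n+1}(y\cos\alpha)$ vanishes at $\pm1$ and equals $(-1)^j$ at each remaining node $y_j$. Hence
$$b:=\sum_{j=1}^nb_j=2^n/\sigma_n.$$
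Put $p_j=b_j/b$ and write $y_j=\cos(\omega_j/2)$. Let $\zeta$ be the centered Gaussian sequence with covariance $\mathbb E\zeta_0\zeta_i=\sum_{j=1}^np_j\cos(i\omega_j)$.

Now take any real polynomial $a$ of degree at most $n$ with $a_0=1$, and let $g=\sum_{j=0}^na_j\mathsf T_{|n+1-2j|}$. Then $g$ has degree $n+1$ and leading coefficient $2^n$. Moreover,
$$g(\cos(\omega/2))=\operatorname{Re}\big(e^{-\mathrm i(n+1)\omega/2}a(e^{\mathrm i\omega})\big),\qquad|g(\pm1)|=|a(1)|.$$
With $\beta=(b_0+b_{n+1})/b$, the interpolation formula and the Cauchy–Schwarz inequality give
$$\sigma_n\le\beta|a(1)|+\sum_{j=1}^np_j|a(e^{\mathrm i\omega_j})|\le\Big(1+\frac{\beta^2}\tau\Big)^{1/2}\Big(\tau a(1)^2+\sum_{j=1}^np_j|a(e^{\mathrm i\omega_j})|^2\Big)^{1/2}.$$
The last bracket equals $\mathbb E(\sum_ja_jY_{i-j})^2$, whose minimum over $a$ is $V_\tau$. Thus $V_\tau\ge\sigma_n^2/(1+\beta^2/\tau)$. ∎

### A.4 The turnpike argument

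We now prove the upper bound in (MAR). The comparator serves as the turnpike. Either the best fit to a block of data is close to it, or the comparator loses enough on that block to pay for poor initializations.

**Coordinates.** Choose $v:\mathcal X\to\mathbb R^{k-1}$ with mean zero and identity covariance under the uniform distribution. For contexts $c\in\mathcal X^L$, write
$$P_\vartheta(x\mid c)=\tfrac1k\exp\big(\vartheta_c^\top v(x)-\psi(\vartheta_c)\big),\qquad\psi(z)=\log\Big(\tfrac1k\sum_xe^{z^\top v(x)}\Big).$$
This identifies the strictly positive sources with vectors $\vartheta=(\vartheta_c)\in\mathbb R^d$. The set $\Theta$ is compact and contains $0$ in its interior.

For a distribution $q$ on pairs $(c,x)$, let
$$F(\vartheta,q)=-\sum_{c,x}q(c,x)\log P_\vartheta(x\mid c).$$
Let $q_\vartheta$ be the stationary pair distribution of $P_\vartheta$. The function $F(\cdot,q_\vartheta)$ is strictly convex. Its Hessian $I(\vartheta)$ at $\vartheta$ is positive definite and continuous in $\vartheta$. Fix a closed ball $\mathcal K$ that contains $\Theta$ in its interior.

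**The learner.** Fix $n\ge1$ and $\varepsilon\in(0,1)$, and take $a$ from Lemma 2. Set
$$B=\Big\lfloor\frac{M+1-L}{n+1}\Big\rfloor,\qquad m=L+nB,\qquad N=m+B,\qquad\kappa=(1+\varepsilon)^2\sigma_n^2-1>0.$$
Block $s$ consists of rounds $s+1,\dots,s+B$. Let $q_s$ be its empirical distribution of context–symbol pairs. Let $\hat\theta_s$ minimize $F(\cdot,q_s)$ over $\mathcal K$, with a fixed rule for ties.

On the segment that ends with block $s$, the burn-in phase is used only to compute the initial state
$$h_s=-\sum_{j=1}^na_j\hat\theta_{s-jB}.$$
The learner then predicts block $s$ using the successive conditional probabilities of
$$Q_s=(1-\varepsilon)\int P_\vartheta\ \mathcal N\Big(d\vartheta;\,h_s,\tfrac\kappa BI(h_s)^{-1}\Big)+\varepsilon\,Q_{\rm Lap}.$$
All block probabilities are conditioned on the preceding $L$ symbols. The distribution $Q_{\rm Lap}$ runs Laplace's rule afresh in each context.

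For a comparator $\theta\in\Theta$, define
$$E_s=-\log Q_s(x_{s+1},\dots,x_{s+B})-BF(\hat\theta_s,q_s),\qquad\Delta_s=B\big(F(\theta,q_s)-F(\hat\theta_s,q_s)\big)\ge0.$$
Then
$$B\,r_{s-m}(\theta)=E_s-\Delta_s.\tag{4}$$

Write $\|z\|^2=z^\top I(\theta)z$. By compactness, there is $\rho>0$, independent of $\theta\in\Theta$, with the following property. If $|\vartheta-\theta|\le2\rho$ and $|q-q_\theta|\le\rho$, then $\vartheta$ lies in the interior of $\mathcal K$, and
$$\tfrac1{1+\varepsilon}I(\theta)\preceq H\preceq(1+\varepsilon)I(\theta)\qquad\text{for }H\in\{\nabla_\vartheta^2F(\vartheta,q),\ I(\vartheta)\}.\tag{5}$$
Put $\delta=\rho/\sum_j|a_j|\le\rho$. Below, "large $B$" is uniform over $\theta$ and the data.

**Lemma 4 (Coercivity).** *There is $c_0>0$ such that, for large $B$, every block with $\Delta_s\le c_0B$ satisfies*
$$|q_s-q_\theta|\le\delta,\qquad|\hat\theta_s-\theta|\le\delta,\qquad\Delta_s\ge\frac{B\|\hat\theta_s-\theta\|^2}{2(1+\varepsilon)}.$$

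*Proof.* Suppose that one of the first two bounds fails along a sequence of instances with $B\to\infty$ and $\Delta_s/B\to0$. Pass to a subsequence on which the comparator, $q_s$ and $\hat\theta_s$ converge to $\theta$, $q$ and $\hat\theta$. Both $\theta$ and $\hat\theta$ minimize $F(\cdot,q)$ over $\mathcal K$.

Since $\theta$ is an interior point, the gradient vanishes there. The coordinates of $v$, together with the constants, span all functions on $\mathcal X$. Hence $q(c,x)=q(c)P_\theta(x\mid c)$, where $q(c)=\sum_xq(c,x)$.

The marginals of $q_s$ on the first and on the last $L$ symbols differ by at most $1/B$ in each entry. So $q(c)$ is stationary for $P_\theta$, and irreducibility gives $q=q_\theta$. Strict convexity then gives $\hat\theta=\theta$, a contradiction.

For the third bound, $\hat\theta_s$ is now an interior minimizer. Apply Taylor's theorem at $\hat\theta_s$ and use (5). ∎

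We call block $s$ *near* if $\Delta_s\le c_0B$, and *far* otherwise.

**Lemma 5 (Stabilizability).** *Every block satisfies $E_s\le\log((B+1)^d/\varepsilon)$. For large $B$, if the blocks $s,s-B,\dots,s-nB$ are all near, then*
$$E_s\le C+\frac{B\|\hat\theta_s-h_s\|^2}{2(1+\varepsilon)\sigma_n^2},\qquad C:=d\log\big((1+\varepsilon)^2\sigma_n\big)-2\log(1-\varepsilon)>0.$$

*Proof.* In a context visited $\nu\le B$ times, Laplace's rule gives equal mass to each of at most $(B+1)^{k-1}$ count vectors, and is uniform given the counts. Thus $Q_{\rm Lap}\ge(B+1)^{-d}\sup_\vartheta P_\vartheta$, which proves the first claim.

For the second claim, $a(1)=0$ and Lemma 4 give $|h_s-\theta|\le\rho$. On the ball $|\vartheta-\theta|\le2\rho$, Taylor's theorem and (5) give
$$F(\vartheta,q_s)-F(\hat\theta_s,q_s)\le\tfrac{1+\varepsilon}2\|\vartheta-\hat\theta_s\|^2 .$$
Also by (5), the prior density is at least
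$$\Big(\frac B{2\pi\kappa(1+\varepsilon)}\Big)^{d/2}\sqrt{\det I(\theta)}\ \exp\Big(-\frac{(1+\varepsilon)B}{2\kappa}\|\vartheta-h_s\|^2\Big).$$
With $\vartheta^*=(\kappa\hat\theta_s+h_s)/(1+\kappa)$, we have
$$\|\vartheta-\hat\theta_s\|^2+\frac{\|\vartheta-h_s\|^2}\kappa=\frac{1+\kappa}\kappa\|\vartheta-\vartheta^*\|^2+\frac{\|\hat\theta_s-h_s\|^2}{1+\kappa}.$$

Since $|\vartheta^*-\theta|\le\rho$, these bounds hold on the ball of radius $\rho$ around $\vartheta^*$. The resulting Gaussian integrand is centered at $\vartheta^*$ and has covariance $O(1/B)$. For large $B$, this ball therefore carries at least a fraction $1-\varepsilon$ of its integral. Consequently,
$$e^{-E_s}\ge(1-\varepsilon)^2(1+\varepsilon)^{-d}(1+\kappa)^{-d/2}\exp\Big(-\frac{(1+\varepsilon)B\|\hat\theta_s-h_s\|^2}{2(1+\kappa)}\Big).$$
Substituting $1+\kappa=(1+\varepsilon)^2\sigma_n^2$ proves the claim. ∎

**Proposition 1.** *In (MAR), $\limsup_{M\to\infty}MR_M\le d(n+1)\log\sigma_n$ for every $n\ge1$.*

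*Proof.* Fix a periodic sequence and $\theta\in\Theta$. Let $\chi_s=1$ if block $s$ is far and $\chi_s=0$ otherwise. Set $e_s=(1-\chi_s)(\hat\theta_s-\theta)$.

If the blocks $s,\dots,s-nB$ are all near, then $\hat\theta_s-h_s=\sum_{j=0}^na_je_{s-jB}$. Lemmas 4 and 5 therefore give, for every $s$,
$$E_s\le C+\frac{B\|\sum_ja_je_{s-jB}\|^2}{2(1+\varepsilon)\sigma_n^2}+\log\frac{(B+1)^d}\varepsilon\sum_{j=0}^n\chi_{s-jB},\qquad\Delta_s\ge\frac{B\|e_s\|^2}{2(1+\varepsilon)}+c_0B\chi_s .$$
Average over a period. By (3), the first quadratic term is at most the second on average. Hence (4) yields
$$B\langle r_s(\theta)\rangle\le C+\Big((n+1)\log\frac{(B+1)^d}\varepsilon-c_0B\Big)\langle\chi_s\rangle\le C$$
for large $B$. Lemma 1 gives $R_M\le C/B$. Let $M\to\infty$ and then $\varepsilon\to0$. ∎

Letting $n\to\infty$ and using (2) gives the upper bound $\pi^2d/8$ in Theorem 2.

### A.5 Lower bounds for arbitrary predictors

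**Proposition 2.** *For every $n\ge1$, $\liminf MR_M\ge dn\log\sigma_n$ in (MAR). For the square loss with outcomes $\pm1$ and $\Theta=[-\eta,\eta]$, $\liminf MR_M\ge2n\log\sigma_n$.*

*Proof.* We use the coordinates of Section A.4. For the square loss, take $\mathcal X=\{-1,1\}$, $L=0$, $d=1$ and $v(x)=x$. Fix $n$ and $\tau>0$, and now set $B=\lceil M/n\rceil$. Limits are taken as $M\to\infty$.

*Step 1: The adversary.* Let $P^\circ$ be uniform on $\mathcal X^B$. For a block $X\in\mathcal X^B$, let $c_t$ be the context at position $t>L$, and define
$$\nu_c=\sum_{t=L+1}^B\mathbf 1\{c_t=c\},\qquad Z_c=\sqrt{\frac{k^L}B}\sum_{t=L+1}^B\mathbf 1\{c_t=c\}\,v(x_t),\qquad Z=(Z_c)\in\mathbb R^d .$$
Under $P^\circ$, we have $k^L\nu_c/B\to1$ in probability. The summands of $Z$ are bounded martingale differences. Thus $Z$ converges in law to $\mathcal N(0,\mathrm{Id})$. By Azuma's inequality, $\sup_B\mathbb E_{P^\circ}e^{\lambda|Z|^2}<\infty$ for some $\lambda>0$.

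By Skorokhod's theorem, we can couple $X\sim P^\circ$ with $Y\sim\mathcal N(0,\mathrm{Id})$ so that $Z-Y\to0$ in probability. Let $W_B(\cdot\mid y)$ be the conditional law of $X$ given $Y=y$. This kernel maps $\mathcal N(0,\mathrm{Id})$ exactly to $P^\circ$.

Let $Y_i=\xi+\zeta_i\in\mathbb R^d$ consist of $d$ independent copies of the process in Lemma 3. Given $\xi$ and $(\zeta_i)$, draw blocks $X_i\sim W_B(\cdot\mid Y_i)$ independently. Concatenate them to form both the initial context and the outcomes.

*Step 2: The predictor's loss.* Write $X^-=(X_{i-n},\dots,X_{i-1})$, and define $Y^-$ likewise. Since $M\le nB$, predictions within block $i$ depend only on $X^-$ and the observed prefix of $X_i$.

Given $Y^-$, the block $X_i$ is independent of $X^-$. Convexity of relative entropy and data processing through $W_B$ give
$$\mathbb E\,\mathrm{KL}\big(P_{X_i\mid X^-}\,\|\,P^\circ\big)\le\mathbb E\,\mathrm{KL}\big(P_{Y_i\mid Y^-}\,\|\,\mathcal N(0,\mathrm{Id})\big)=\frac d2(\tau-\log V_\tau)=:K.\tag{6}$$
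The equality holds because each coordinate of $Y_i$ has second moment $1+\tau$ and conditional variance $V_\tau$.

By Gibbs' inequality, the expected logarithmic loss on the block is at least $B\log k-K$.

For the square loss, let $\bar x_t$ be the conditional mean of $x_t$ given $X^-$ and the prefix. The chain rule, Pinsker's inequality and (6) give $\sum_t\mathbb E\bar x_t^2\le2K$. The expected loss on the block is therefore at least $\sum_t(1-\mathbb E\bar x_t^2)\ge B-2K$.

*Step 3: The comparator's loss.* Let $\xi'=\xi$ if $\sqrt{k^L/B}\,\xi\in\Theta$, and let $\xi'=0$ otherwise. Use the single comparator $\theta=\sqrt{k^L/B}\,\xi'$ on all blocks. Since $0$ is interior to $\Theta$, we have $\xi'\to\xi$ pointwise, with $|\xi'|\le|\xi|$.

The law of $(Y_i,X_i)$ has a density with respect to the coupling of Step 1. This density is a ratio of two Gaussian densities in $y$ and does not depend on $B$. Hence $Z-Y_i\to0$ and $k^L\nu_c/B\to1$ in probability under the adversary's law as well.

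By (6) and convexity, $\mathrm{KL}(P_{X_i}\|P^\circ)\le K$. The Donsker–Varadhan inequality then gives
$$\lambda\,\mathbb E|Z|^2\le K+\log\mathbb E_{P^\circ}e^{\lambda|Z|^2}=O(1).$$
So $Z-Y_i$ is bounded in $L^2$ and tends to zero in $L^{3/2}$. By Hölder's inequality and dominated convergence,
$$\mathbb E\,\xi'^\top Z\to\mathbb E\,\xi^\top Y_i=d\tau .$$

In (MAR), the comparator's loss on the block is
$$B\log k-\xi'^\top Z+\sum_c\nu_c\psi(\theta_c)+O(|\xi|/\sqrt B),$$
where the last term accounts for the first $L$ positions. We have $\psi(z)=|z|^2/2+O(|z|^3)$ near zero, and $0\le\psi(z)\le C_1|z|^2$ everywhere for a constant $C_1$. Thus $\sum_c\nu_c\psi(\theta_c)-|\xi|^2/2$ tends to zero in probability and is dominated by a multiple of $|\xi|^2$. The expected loss is therefore $B\log k-d\tau/2+o(1)$.

For the square loss, the comparator pays $B-2\xi'Z+\xi'^2$, whose expectation is $B-\tau+o(1)$.

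*Step 4: The regret.* Subtracting, the expected regret per block is at least $\frac d2\log V_\tau-o(1)$ in (MAR), and at least $\log V_\tau-o(1)$ for the square loss. The error terms depend neither on the predictor nor on the block index. Sum over blocks and use $M/B\to n$. Finally, let $\tau\to\infty$ and apply Lemma 3. ∎

Letting $n\to\infty$ and using (2) gives both lower bounds in Theorem 2. For (SQ) in dimension $p>1$, use two antipodal unit vectors as outcomes. This completes the proof of Theorem 2.

### A.6 Uninformative outcomes

*Proof of Theorem 3.* Let $N=M+1$ and $\varepsilon>0$. For the upper bound, use (1) with uniform weights and a learner whose cumulative regret is at most $\mathrm{Reg}_N+\varepsilon$. Then $r_s(\theta)\le(\mathrm{Reg}_N+\varepsilon)/N$, and Lemma 1 applies.

For the lower bound, fix a predictor and fill the initial context with $x^\circ$. Present a word $y_1,\dots,y_N$ followed by $M$ copies of $x^\circ$, and repeat this $J$ times. Rounds with outcome $x^\circ$ contribute no regret.

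In repetition $i$, the prediction for $y_j$ is a function $A^{(i)}_j(y_1,\dots,y_{j-1})$, because the rest of the window contains only $x^\circ$. The averages $\bar A_j=J^{-1}\sum_iA_j^{(i)}$ define an online learner for $N$ rounds. Choose the word and $\theta$ so that this learner has regret at least $\mathrm{Reg}_N-\varepsilon$.

By Jensen's inequality, the window predictor has regret at least $J(\mathrm{Reg}_N-\varepsilon)$ over $J(2M+1)$ rounds. Let $J\to\infty$ and then $\varepsilon\to0$. ∎
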